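\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cl}{\underline{C}}
\newcommand{\Cu}{\overline{C}}

\title{Equilibrium and Revenue in Multi-Server Queues with Advance Reservations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a preemptive-resume queue with Poisson arrivals and $c$ servers, in which customers may pay to reserve service in advance. For $c=1$, the resulting game is known to have a unique equilibrium whenever the utilization is at most $1/2$. We prove that this threshold disappears when a second server is added. For exponential or deterministic service times, every $c\ge2$ and every utilization in $(0,1)$, an interval of reservation costs leads to at least three equilibria. The same holds at sufficiently low utilization for every service distribution with a finite exponential moment. For exponential service times we determine the exact number of equilibria at every cost, and we also study a provider that collects the cost as a fee. In that case, the revenue maximizing fee leads to three equilibria at every utilization if $c\ge3$, and exactly above a utilization of about $0.493$ if $c=2$. For exponential service times and $c\ge3$, we further determine the price of conservatism up to absolute constants.
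\end{abstract}

\section{Introduction}
Clinics, computing clusters and other facilities that accept advance reservations (AR) usually operate several servers. A reservation lets its holder overtake those who book later or do not book at all. Its value therefore depends on how many others reserve, and a given reservation cost may be consistent with several patterns of behavior. A provider would like to know when the outcome is predictable.

\citet{SS18} answer this question for the $M/D/1$ queue. If the utilization $\rho$ is at most $1/2$, the equilibrium is unique. If $\rho>1/2$, intermediate costs lead to three equilibria, in one of which nobody reserves. The revenue maximizing fee is such a cost when $\rho>2/3$. \citet{CSS21} extend the analysis to the $M/G/1$ queue, where preemptive-resume service gives the same two thresholds.

We study the game with $c\ge2$ servers. Our main result, Theorem~\ref{thm:main}, shows that in both the $M/M/c$ and the $M/D/c$ queue, a range of costs leads to at least three equilibria at \emph{every} utilization. For any service distribution with a finite exponential moment, this holds at all sufficiently low utilizations. For the $M/M/c$ queue the count is exact: as the cost grows, the number of equilibria goes from one to three and back to one.

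The reason is as follows. Suppose that a small fraction $\varepsilon$ of the customers reserve. A customer with a reservation waits only when $c$ other such customers are present, which has probability of order $\varepsilon^c$. A customer without one suffers an extra delay of order $\varepsilon$. For $c\ge2$, the first reservations therefore make reserving more attractive. Two difficulties arise in turning this into a theorem. With deterministic service, a preemption redistributes work among the servers and may help later customers, so the sign of the extra delay is not evident. We settle it with a random walk estimate. With exponential service, the exact count needs a global argument. We prove that $1/L''$ is convex, where $L$ is the mean queue length as a function of the arrival rate.

Next, we consider revenue in the $M/M/c$ queue. The single-server threshold $2/3$ falls to about $0.493$ for two servers, and to zero for three or more (Theorem~\ref{thm:rev}). Finally, for the $M/M/c$ queue with $c\ge3$, a provider that insists on a unique equilibrium gives up a factor of order $c(1-\rho)+1/(1-\rho)$ in revenue (Theorem~\ref{thm:poc}).

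Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:game} describes the game. Section~\ref{sec:eq} derives the equilibria, Section~\ref{sec:rev} treats revenue, and Section~\ref{sec:con} lists what remains open.

\section{Related Work}\label{sec:rel}
The study of queueing games goes back to \citet{Naor69} and is surveyed by \citet{HH03}. The purchase of priority in a two-class, single-server queue is analyzed by \citet{CS20} and \citet{HW20}. In those models all buyers share one class, whereas reservations are ranked by the time at which they are made.

Reservation games in loss systems, and the price of conservatism, appear in \citet{SS17}. The closest works are \citet{SS18} and \citet{CSS21}. The latter also treats non-preemptive and hybrid policies. Both concern one server. We take from \citet{SS18} the model, the reduction to threshold strategies, and the method of counting equilibria through a cost function. We know of no earlier analysis of this game for a queue with several servers.

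Mean delays in the preemptive $M/M/c$ queue are given by \citet{BB83} for finitely many classes, and by \citet{MZB17} for a continuum of priorities. Eq.~\eqref{eq:wM} below restates their formulas. The convexity of $L$ is due to \citet{Gr83} and \citet{LC83}. Lemma~\ref{lem:convex} goes two derivatives further, using a bound on the Erlang delay formula from \citet{Ha88}. For deterministic service we use the queue length recursion of \citet{Cr32} and classical time reversal arguments for random walks \citep[see][Chapter VIII]{As03}.

\section{Game Description}\label{sec:game}
There are $c\ge2$ identical servers. The desired starting times of service, called arrival times, form a Poisson process of rate $\lambda$. Service times are i.i.d.\ copies of a positive variable $S$, and time is scaled so that $\E S=1$. The utilization is $\rho=\lambda/c\in(0,1)$. The system is in steady state.

Each customer learns of the need for service at a request time, during a reservation period that precedes all service. Request times are i.i.d., continuously distributed, and independent of arrival and service times. At the request time, the customer either pays $C>0$ and reserves, or declines. The decision uses only the request time and the statistics of the system. Each customer minimizes the payment plus the expected waiting time, that is, the time spent in the system but not in service.

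A reservation takes the earliest moments, from the arrival time on, at which earlier reservations leave a server free. Other customers use the remaining capacity in first-come-first-served (FCFS) order. An interrupted service resumes without loss on any server. Equivalently, reserving customers are ranked by request time, the others are ranked below them by arrival time, and a customer is served exactly when fewer than $c$ higher-ranked customers are present.

We consider three settings.
\begin{itemize}
\item[(M)] $S$ is exponential, and $\rho\in(0,1)$ is arbitrary.
\item[(D)] $S=1$, and $\rho\in(0,1)$ is arbitrary.
\item[(G)] $\E e^{\xi S}<\infty$ for some $\xi>0$, and $\rho<\rho_0$. The constant $\rho_0\in(0,1/c)$ depends on $c$ and the law of $S$, and is supplied by Lemma~\ref{lem:G}.
\end{itemize}

\section{Equilibrium Analysis}\label{sec:eq}
The \emph{potential priority} $p$ of a customer is the fraction of customers with a later request time. It is uniform on $[0,1]$. A strategy is a measurable function $\sigma(p)$ giving the probability of reserving. It is an equilibrium if, when everyone follows it, it is a best response for almost every $p$. We identify strategies that agree almost everywhere.

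\begin{definition}
The strategy with threshold $\tau\in[0,1]$ reserves exactly when $p>\tau$. An equilibrium of this form is called \emph{some-make-AR} if $\tau<1$ and \emph{none-make-AR} if $\tau=1$.
\end{definition}

Suppose that reserving customers arrive at rate $x\in[0,\lambda]$. Let $w(x)$ be the expected wait of a tagged customer ranked below all of them and above everyone else. Let $w_0(x)$ be the expected wait of a tagged customer who does not reserve. Define
\begin{equation}
G(x)=w_0(x)-w(x),\qquad C(\tau)=G(\lambda(1-\tau)).
\end{equation}
Then $C(0)=0$, while $C(1)=w_0(0)>0$ is the mean wait under FCFS.

In settings (D) and (G), we divide the customers into i.i.d.\ \emph{blocks}, between which the system is empty under every ranking.
\begin{itemize}
\item In (G), the blocks are the busy periods of one unit-speed server fed by the same input. This server is stable because $\lambda<1$.
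\item In (D), feed the input to one server of speed $c$, and end a block whenever that server has been idle for $c$ time units. The work in the real system drains at rate $c$ when it exceeds $c-1$, so it exceeds the work at the fast server by at most $c-1$. It drains at rate at least one when positive, so it is zero at the end of a block. A block consists of a geometric number of $M/D/1$ busy periods.
\end{itemize}
The block of a tagged customer is biased by its size, and the position of that customer in it is uniform. Its size $K$ and total work $B$ have finite moments of all orders, and nobody in it waits longer than $B$.

\begin{lemma}\label{lem:w}
The functions $w$ and $w_0$ are continuous, and $w$ is strictly increasing. In setting (M), let $L(x)$ be the mean number of waiting customers in an $M/M/c$ queue with arrival rate $x$. Then
\begin{equation}\label{eq:wM}
w(x)=L'(x),\qquad w_0(x)=\frac{L(\lambda)-L(x)}{\lambda-x}\quad(x<\lambda).
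\end{equation}
\end{lemma}

\begin{proof}
Couple all values of $x$ by letting the customers with $p>1-x/\lambda$ reserve. In the definition of $w$, raising $x$ inserts customers above the tagged one and below the previous reserving customers. The latter are unaffected, so the tagged wait cannot decrease. It increases with positive probability, since $c$ inserted customers may arrive at an empty system just before the tagged one.

In (D) and (G), each tagged wait depends on $K$ potential priorities, is almost surely continuous at any given $x$, and is at most $B$. Dominated convergence gives continuity.

In (M), the number of reserving customers and the total number of customers are each an $M/M/c$ birth-death process. Little's law gives $\int_0^xw=L(x)$ and $(\lambda-x)w_0(x)=L(\lambda)-L(x)$. The first identity does not involve $\lambda$ and holds for all $x<c$. As $w$ is monotone and $L'$ is continuous, $w=L'$. Finally, $w_0(\lambda)=w(\lambda)$.
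\end{proof}

\begin{lemma}\label{lem:threshold}
Every equilibrium is a threshold strategy with $\tau>0$. A threshold $\tau\in(0,1)$ is an equilibrium if and only if $C=C(\tau)$. The threshold $1$ is an equilibrium if and only if $C\ge C(1)$.
\end{lemma}

\begin{proof}
Under $\sigma$, the net cost of reserving is
\[
g(p)=C+w\Big(\lambda\int_p^1\sigma\Big)-w_0\Big(\lambda\int_0^1\sigma\Big),
\]
which is continuous and non-increasing. At equilibrium, up to a null set, $\sigma=0$ where $g>0$ and $\sigma=1$ where $g<0$. On an interval where $g=0$, the strict monotonicity of $w$ forces $\sigma=0$ almost everywhere. Thus $\sigma$ has a threshold $\tau$. For such a strategy, $g=C-C(\tau)$ on $[0,\tau]$ and $g$ decreases strictly on $[\tau,1]$. The stated conditions follow, and $\tau=0$ is excluded because $C>C(0)$.
\end{proof}

It remains to find the shape of $C(\tau)$, which we do separately in each setting.

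\subsection{Exponential Service Times}
For $0<x<c$, let $N$ be the stationary number of customers in the $M/M/c$ queue with arrival rate $x$. Put
\[
P=\Pr(N\ge c),\quad u=1-P,\quad s=c-x,\quad z=\frac sx,\quad y=\frac{s^2}{x},\quad v=y-z.
\]
Erlang's delay formula states that
\[
L=\frac Pz,\qquad \frac uP=\frac sc\,\frac{c!}{x^c}\sum_{k<c}\frac{x^k}{k!}.
\]
The logarithmic derivative of the second identity is $-P'/(uP)=-1/s-z/u$, so $sP'=P(y+u)$. With $\mathcal D=s\,d/dx$, we thus have
\[
\mathcal Dy=-y(2+z),\qquad \mathcal Dz=-z(1+z),\qquad \mathcal Du=-(1-u)(y+u).
\]
We will repeatedly use Harel's bound, in the form
\begin{equation}\label{eq:harel}
Py\le u^2 .
\end{equation}
To verify it, note that $s$ is the mean number of idle servers, so $s/u=\E[c-N\mid N<c]$. Given $N<c$, the variable $N$ is truncated Poisson and increases stochastically with $x$. Hence $0\le(u/s)'=(u^2-Py)/s^2$.

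Let $J_k=s^kL^{(k)}/L$ and $U_k=1+u+\dots+u^k$. The recursion $J_{k+1}=\mathcal DJ_k+(k+J_1)J_k$ gives
\begin{align*}
J_1={}&y+z+1+u,\\
J_2={}&y(y+z)+3uy+2(1+u)z+2U_2,\\
J_3={}&y(y+z)v+(7u-4)y^2+5uyz+12u^2y+6U_2z+6U_3,\\
J_4={}&y(y+z)v(v-z)+(15u-13)y^3+(3u-1)y^2z-6uyz^2\\
&+(50u^2-35u)y^2+28u^2yz+60u^3y+24U_3z+24U_4 .
\end{align*}
In particular $L''>0$. We write $r=J_3/J_2$.

\begin{lemma}\label{lem:convex}
On $(0,c)$, we have $r>\max(v,8/3)$, $L'''>0$ and $(1/L'')''>0$.
\end{lemma}

\begin{proof}
\emph{Step 1: $r>v$.} Expanding,
\begin{equation}\label{eq:J3v}
\begin{split}
J_3-vJ_2={}&-4Py^2+(10u^2-2u-2)y+6U_3\\
&+(6u-2)yz+8U_2z+2(1+u)z^2 .
\end{split}
\end{equation}
By Eq.~\eqref{eq:harel}, the first two terms add up to at least
\[
(6u^2-2u-2)y=2y-(6u+4)Py\ge-6u^3-4u^2>-6U_3 .
\]
Also $(6u-2)yz\ge-6Pyz\ge-6u^2z>-8U_2z$. So $J_3>vJ_2$.

\emph{Step 2: $r>8/3$.} We have
\begin{align*}
3J_3-8J_2={}&3y^3-3yz^2+(21u-20)y^2+(36u^2-24u)y+2U_2+18u^3\\
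&+(15u-8)yz+(2+2u+18u^2)z .
\end{align*}
Here $21u-20\ge-20P$, and Eq.~\eqref{eq:harel} gives
\begin{align*}
(36u^2-24u)y&=12u^2y-24uPy\ge12Py^2-24u^3,\\
2U_2+18u^3&=24u^3+2P(1+2u+3u^2)\ge24u^3+12P^2y,\\
(15u-8)yz&=7yz-15Pyz\ge7yz-15u^2z .
\end{align*}
Therefore
\[
3J_3-8J_2>y\Big[\tfrac53y^2+\tfrac43(y-3P)^2+z(7-3z)\Big].
\]
The bracket is positive if $z\le7/3$. Otherwise $s=cz/(1+z)>7/5$, so $\frac53y^2=\frac53s^2z^2>3z^2$ and the bracket is again positive. In particular $L'''>0$.

\emph{Step 3: a bound on $J_4$.} We have
\begin{align*}
3J_4-16J_3={}&y(y+z)v(3v-3z-16)\\
&+(45u-39)y^3+(9u-3)y^2z-12uyz^2\\
&+(150u^2-217u+64)y^2-180Pu^2y\\
&+(84u^2-80u)yz-6uyz^2-12u^2y\\
&+(72u^3-24U_2)z+72u^4-24U_3 .
\end{align*}
The second line is at most $6uy(y^2+yz-2z^2)=6uy(y+2z)v$. In the third line, $150u^2-217u+64=P(67-150u)-3\le67P^2$, so that line is non-positive by Eq.~\eqref{eq:harel}. The fourth line is at most $u^2y(4z-6z^2-12)<0$. The fifth is at most $-24$. Hence
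\[
3J_4-16J_3\le yv\,b-24,\qquad b=(y+z)(3v-3z-16)+6u(y+2z).
\]
There are three cases.
\begin{itemize}
\item If $v<0$, then $s<1<x$, so $y<z<1$ and $|v|=s(1-s)/x\le1/4$. Then $b\ge-40$ and $yvb\le10$.
\item If $0\le v\le2$, then $y+2z\le\frac32(y+z)$, so $b\le(y+z)(3v-7)<0$.
\item If $v>2$, then $b\le(y+z)(3v-10)+3z(2-y-z)\le(y+z)(3v-10)$.
\end{itemize}
Since $y(y+z)\le J_2$ and $v<r$, in all cases $3J_4-16J_3\le r(3r-10)^+J_2$. Using $r>8/3$, we obtain
\[
J_4/J_2\le\max\{16r/3,\;r(r+2)\}<2r^2 .
\]
This says that $L''L''''<2(L''')^2$, which is equivalent to $(1/L'')''>0$.
\end{proof}

The next lemma also covers $R(x)=xG(x)$, which is the revenue studied in Section~\ref{sec:rev}.

\begin{lemma}\label{lem:unimodal}
In setting (M), each of $G'$ and $R'$ has exactly one zero in $(0,\lambda)$, is positive before it, and is negative after it.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:wM},
\begin{equation}\label{eq:GR}
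G'=\frac{G}{\lambda-x}-L'',\qquad R'=\frac{\lambda G}{\lambda-x}-xL''.
\end{equation}
Let $H_1=(\lambda-x)^2G'$ and $H_2=(\lambda-x)^2R'$. Both vanish at $\lambda$. Since $L$ has a zero of order $c+1\ge3$ at the origin, $H_1(0)=L(\lambda)>0$ and $H_2(0)=\lambda L(\lambda)>0$. From $((\lambda-x)G)'=-(\lambda-x)L''$ we get
\[
H_1'=-(\lambda-x)\big((\lambda-x)L''\big)',\qquad
H_2'=-\frac{\lambda-x}{x}\big((\lambda-x)x^2L''\big)'.
\]
Thus $H_i'$ has the sign of $\psi_i+(\lambda-x)\psi_i'$, where $\psi_1=1/L''$ and $\psi_2=x^{-2}\psi_1$. Lemma~\ref{lem:convex} gives $\psi_1'<0<\psi_1''$, and hence also $\psi_2''>0$. The function $\psi_i+(\lambda-x)\psi_i'$ has derivative $(\lambda-x)\psi_i''>0$ and is positive at $\lambda$. As $H_i(0)>H_i(\lambda)=0$, it follows that $H_i$ first decreases strictly and then increases strictly to zero. So $H_i$ changes sign exactly once.
\end{proof}

\subsection{Deterministic Service Times}
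In setting (D) we work without a formula for $w_0$, and estimate its derivative at zero. We first collect some facts about the stationary FCFS queue.

Let $A(t,t']$ count the arrivals in $(t,t']$, let $N(t)$ be the number of customers present, and let $Q(t)=(N(t)-c)^+$. Crommelin's recursion $N(t)=Q(t-1)+A(t-1,t]$ gives
\begin{equation}\label{eq:crom}
Q(t)=\max_{k\ge0}\{A(t-k,t]-kc\},\qquad N(t)-c=\max_{k\ge1}\{A(t-k,t]-kc\}.
\end{equation}
Customers can be assigned to the servers cyclically. By Lindley's recursion, the mean wait is then $W=\E\max_{k\ge0}Z_k$, where $Z$ is a random walk from zero whose step is one minus a sum of $c$ interarrival times.

Let $Y$ be a random walk from zero whose step is distributed as $A(0,1]-c$. Define
\begin{gather*}
q=\Pr(Y_k<0\text{ for all }k\ge1),\qquad q_0=\Pr(Y_k\le0\text{ for all }k\ge1),\\
T(n)=\E\min\{k\ge0:n+Y_k<0\}\quad(n\in\mathbb Z).
\end{gather*}
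Reversing the steps gives $T(0)=\sum_{k\ge0}\Pr(Y_k=\max_{j\le k}Y_j)$. The $k$th term multiplied by $q$ is the probability that $Y$ attains its overall maximum for the last time at $k$. Hence $T(0)=1/q$. By the strong Markov property,
\begin{equation}\label{eq:T}
0\le T(n+1)-T(n)\le T(0)=1/q .
\end{equation}
Next, let $\Gamma$ be a sum of $c$ independent unit exponentials. Its survival function $\bar F$ is log-concave, so Jensen's inequality gives the classical bound $\log\bar F(c)\ge\E\log\bar F(\Gamma)=-1$. Considering the first step of $Y$, we obtain
\begin{equation}\label{eq:q}
q/q_0\ge\Pr(Y_1<0)=\bar F(\lambda)>\bar F(c)\ge1/e .
\end{equation}

When $N(0)\ge c$, let $r_1<\dots<r_c$ be the remaining service times of the customers in service at time $0$.

\begin{lemma}\label{lem:gap}
In the FCFS $M/D/c$ queue, $\lambda\,\E[r_1(1-r_c);\,N(0)\ge c]\le q_0W/e$.
\end{lemma}

\begin{proof}
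Let $\pi(h)$ be the probability that the same $c$ customers are in service throughout $[-h,0]$. It vanishes for $h\ge1$. By stationarity, the event $\{N(0)\ge c,\ r_1>t,\ 1-r_c>t'\}$ has probability $\pi(t+t')$. Integrating over $t,t'>0$ shows that the expectation in the lemma equals $\int_0^1h\pi(h)\,dh$.

On the event defining $\pi(h)$, we have $N(0)\ge c$ and $Q(0)=Q(-h)+A(-h,0]$. By Eq.~\eqref{eq:crom}, there is then an $l\ge1$ such that
\[
A(-k-h,0]-kc\le A(-l,0]-lc\qquad\text{for all }k\ge0 .
\]
The cases $k=l$, $k>l$ and $k<l$ give, in turn:
\begin{enumerate}
\item $A(-l-h,-l]=0$;
\item $A(-l-h-j,-l-h]\le jc$ for all $j\ge1$;
\item $A(-l,-l+j-h]\ge jc$ for $1\le j\le l$.
\end{enumerate}
These events concern disjoint time intervals. Their probabilities are $e^{-\lambda h}$, $q_0$ and $\Pr(\min_{1\le j\le l}Z_j\ge h)$. A union bound over $l$ and the inequality $\lambda he^{-\lambda h}\le1/e$ yield
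\[
\lambda\int_0^1h\pi(h)\,dh\le\frac{q_0}{e}\sum_{l\ge1}\E\Big(\min_{1\le j\le l}Z_j\Big)^+ .
\]
After reversing the steps, the $l$th term becomes
\[
\E\Big(Z_l-\max_{0\le j<l}Z_j\Big)^+=\E\max_{0\le j\le l}Z_j-\E\max_{0\le j<l}Z_j .
\]
The sum therefore telescopes to $W$.
\end{proof}

\begin{lemma}\label{lem:D}
In setting (D), $C(1-\varepsilon)=C(1)+\Delta\varepsilon+O(\varepsilon^2)$ as $\varepsilon\to0$, where $\Delta\ge W\big(1-q_0/(eq)\big)>0$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to one reservation.} Call the tagged customer $0$ and let it arrive at time $0$. Every other customer reserves independently with probability $\varepsilon$. If customer $0$ reserves, it waits only if at least two others in its block reserve. Thus $w(\lambda\varepsilon)\le\varepsilon^2\E K^3$.

Let $D(j,i)$ be the change in the wait of customer $i$, relative to FCFS, when $j$ alone is moved to the top rank. It is zero unless $i$ and $j$ share a block, and $|D(j,0)|\le K$. Given the block, a specified $j$ is the only one to reserve with probability $\varepsilon+O(K\varepsilon^2)$, and two or more reserve with probability at most $K^2\varepsilon^2$. Hence $w_0(\lambda\varepsilon)=w_0(0)+\Delta\varepsilon+O(\varepsilon^2)$, where
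\[
\Delta=\E\sum_{j\ne0}D(j,0)=\E\sum_{i\ne0}D(0,i).
\]
The last equality holds because customer $0$ is uniformly placed in its block.

\emph{Step 2: the effect of promoting customer $0$.} Customer $0$ sees the stationary FCFS queue. If $N(0)<c$, its promotion changes nothing. Suppose that $N(0)\ge c$, and let $\omega$ be its FCFS wait. Number the other customers who have not started service $1,2,\dots$, with arrival times $a_1<a_2<\cdots$. We promote customer $0$ in two stages.

First, move it to the head of the queue without preemption. As service times are equal, the set of starting times does not change. Customer $0$ now waits $r_1$, so the total wait of the others grows by $\omega-r_1$. The servers become available to customers $1,2,\dots$ at times
\[
r_2,\dots,r_{c-1},\quad r_c,\quad 1+r_1 ,
\]
where the initial list is empty if $c=2$.

Second, let it preempt the lowest-ranked customer in service, whose remaining time is $r_c$. That customer resumes at time $r_1$, and so waits an extra $r_1$. With $d=\min(r_1,1-r_c)$, the servers now become available at times
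\[
r_2,\dots,r_{c-1},\quad r_c+d,\quad 1+r_1-d ,
\]
the last two being $1$ and $r_1+r_c$ in increasing order.

Both lists have the form $f_1\le\dots\le f_c\le f_1+1$. Customers $1,2,\dots$ therefore use the servers cyclically, and for $1\le i\le c$ customer $i+kc$ starts at time
\[
k+\max(f_i,M_{i,k}),\qquad M_{i,k}=\max_{0\le l\le k}(a_{i+lc}-l).
\]
Their total wait grows with $f_i$ at rate $n_i(f_i)$, where $n_i(t)=\#\{k\ge0:M_{i,k}\le t\}$. Note that $n_{c-1}\ge n_c$. Put $d'=\max(r_1,1-r_c)$, so that $1+r_1-d=r_c+d'$. Adding the two stages,
\begin{equation}\label{eq:path}
\sum_{i\ne0}D(0,i)\ge\omega-\int_{r_c}^{r_c+d}\big(n_c(t+d')-n_c(t)\big)\,dt .
\end{equation}

\emph{Step 3: expectations.} For $t>0$,
\[
n_c(t)=\min\{k\ge0:Q(0)+A(0,t+k]<(k+1)c\}.
\]
Given the arrivals up to time $t$, its mean is $T(Q(0)+A(0,t]-c)$. By Eq.~\eqref{eq:T}, the integrand in Eq.~\eqref{eq:path} has conditional mean at most $\lambda d'/q$, given the past at time $0$. Since $dd'=r_1(1-r_c)$, Lemma~\ref{lem:gap} gives
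\[
\Delta\ge W-\frac\lambda q\,\E[r_1(1-r_c);\,N(0)\ge c]\ge W\Big(1-\frac{q_0}{eq}\Big).
\]
This is positive by Eq.~\eqref{eq:q}.
\end{proof}

\subsection{General Service Times at Low Utilization}

\begin{lemma}\label{lem:G}
If $\E e^{\xi S}<\infty$ for some $\xi>0$, then there are $\varepsilon\in(0,1)$ and $\rho_0\in(0,1/c)$ such that $C(1-\varepsilon)>C(1)$ whenever $\rho<\rho_0$.
\end{lemma}

\begin{proof}
All constants below depend only on $c$ and the law of $S$. Let $\Sigma_n$ be a sum of $n$ service times. An $M/G/1$ busy period has $n$ customers and length in $dt$ with probability $e^{-\lambda t}(\lambda t)^{n-1}\Pr(\Sigma_n\in dt)/n!$ \citep{Ta62}. Size biasing multiplies this by at most $n$, so
\[
\E[B;K=n]\le n\lambda^{n-1}\E\Sigma_n^n/n!\le n\lambda^{n-1}(\E e^{\xi S}/\xi)^n .
\]
Thus $\E[B;K\ge n]=O(\lambda^{n-1})$ for each fixed $n$, as $\lambda\to0$. Nobody waits in a block of at most $c$ customers. Applying the bound to the reserving customers alone gives $w(x)\le\kappa_1x^c$ for small $x$.

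Now let the others reserve with probability $\varepsilon$, and compare the wait of a non-reserving tagged customer with its FCFS wait. The event $K\ge c+2$ contributes $O(\lambda^{c+1})$ to the expected difference. On $K\le c+1$ the difference is non-negative. Indeed, if the tagged customer waits under FCFS, then it is the last of $c+1$ arrivals. It ranks lowest in both systems and nobody else waits, so its two waits agree.

Choose $\eta>0$ with $\Pr(3\eta\le S\le1/\eta)>0$. Consider the event that the block consists of $c-1$ arrivals in $(-\eta,0)$, the tagged customer at time $0$, and one reserving arrival in $(0,\eta)$, all with service times in $[3\eta,1/\eta]$. For $\lambda\le1/2$ its probability is at least a constant times $\varepsilon\lambda^c$. On this event, the tagged customer waits at least $\eta$, but would not wait under FCFS. Hence, for some $\kappa_2>0$,
\[
C(1-\varepsilon)-C(1)\ge(\kappa_2\varepsilon-\kappa_1\varepsilon^c)\lambda^c-O(\lambda^{c+1}).
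\]
As $c\ge2$, we can fix $\varepsilon$ so that the bracket is positive, and then take $\lambda$ small.
\end{proof}

\subsection{Equilibrium Structure}
Define
\[
\Cl=C(1),\qquad \Cu=\max_{0\le\tau\le1}C(\tau).
\]
The preceding lemmas combine into our main result.

\begin{theorem}\label{thm:main}
Let $c\ge2$. Suppose that service times are exponential or deterministic and $\rho\in(0,1)$, or that they have a finite exponential moment and $\rho<\rho_0$. Then $0<\Cl<\Cu$, and:
\begin{itemize}
\item If $C<\Cl$, there is at least one some-make-AR equilibrium and no none-make-AR equilibrium.
\item If $\Cl<C<\Cu$, there are at least two some-make-AR equilibria, as well as the none-make-AR equilibrium.
\item If $C>\Cu$, none-make-AR is the only equilibrium.
\end{itemize}
For exponential service times, ``at least'' can be replaced by ``exactly'' in both places, and each of the costs $\Cl$ and $\Cu$ leads to exactly one equilibrium of each type.
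\end{theorem}

\begin{proof}
The inequality $\Cl<\Cu$ follows from Lemma~\ref{lem:unimodal}, \ref{lem:D} or \ref{lem:G}, according to the setting. The continuous function $C(\tau)$ thus starts at zero, attains $\Cu$ at an interior point, and ends at $\Cl$. On $(0,1)$ it takes every value in $(0,\Cl]$ at least once and every value in $(\Cl,\Cu)$ at least twice. In setting (M), Lemma~\ref{lem:unimodal} shows that it increases strictly and then decreases strictly. These counts are then exact, and $\Cu$ is attained once. Lemma~\ref{lem:threshold} completes the proof.
\end{proof}

\section{Revenue Maximization}\label{sec:rev}
Throughout this section service times are exponential, and the provider collects $C$ as a fee. The reservation rate $x\in(0,\lambda)$ is an equilibrium for the fee $G(x)$ and earns $R(x)=xG(x)$ per unit of time. By Lemma~\ref{lem:unimodal}, $R$ has a unique maximizer $x^*$. We write $C^*=G(x^*)$ and $R^*=R(x^*)$.

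To compare $C^*$ with $\Cl$, we use the following functions of $x$:
\[
\alpha=\frac{xL'}{L}=\frac{J_1}{z},\qquad \beta=\frac{x^2L''}{L}=\frac{J_2}{z^2},\qquad \gamma=\frac{xL'''}{L''}=\frac rz .
\]

\begin{lemma}\label{lem:three}
If $c\ge3$, then $\gamma>1$, $\beta>2+2\alpha$ and $\beta>2+\gamma+\frac32\alpha$ on $(0,c)$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:convex}. If $s\ge2$, then $r>v\ge z$. Otherwise $x>1$ and $z<2<r$. So $\gamma>1$.

Next, $y+yz=cz^2\ge3z^2$. Eq.~\eqref{eq:harel} gives $3uy+2U_2\ge3y-3u^2+2U_2\ge3y+2+u$. Therefore
\begin{equation}\label{eq:beta}
z^2(\beta-2-2\alpha)=y^2-yz-4z^2+3uy+2U_2\ge y^2-4yz+5z^2+2+u>0 .
\end{equation}

For the last claim, we first show that $r<v+4+u$. By Eq.~\eqref{eq:J3v},
\begin{align*}
(v+4+u)J_2-J_3={}&(8-3u)y^2+(6-5u)yz-2(1+u)z^2\\
&+(2+14u-7u^2)y+(2u-6u^2)z+2+4u+4u^2-4u^3\\
\ge{}&4(y^2-z^2)+4u(y-z)+2+4u .
\end{align*}
This is positive if $y\ge z$. Otherwise $s<1$ and $x>2$, so $z<1/2$ and it is again positive. Adding $zJ_1/2-zr$ to Eq.~\eqref{eq:beta} now gives
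\[
z^2\big(\beta-2-\gamma-\tfrac32\alpha\big)>\big(y-\tfrac94z\big)^2+\Big[\tfrac{23}{16}z^2-\tfrac{7+u}{2}z+2+u\Big].
\]
The bracket is positive if $z\le1/2$. If $z>1/2$, then $y\ge3z^2/(1+z)>1/2$, and Eq.~\eqref{eq:harel} forces $u>1/2$. The discriminant $(u^2-9u+3)/4$ of the bracket is then negative.
\end{proof}

Let $m_0\approx0.1134$ be the positive root of $2m^3+7m^2+8m=1$, and set
\[
\rho_2=\frac{(1+m_0)\sqrt{m_0}}{1-2m_0-m_0^2}\approx0.493 .
\]

\begin{theorem}\label{thm:rev}
Let service times be exponential.
\begin{itemize}
\item If $c\ge3$, the fee $C^*$ leads to exactly three equilibria for every $\rho\in(0,1)$.
\item If $c=2$, it leads to one equilibrium when $\rho<\rho_2$, two when $\rho=\rho_2$, and three when $\rho>\rho_2$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $x_g$ be the unique point of $(0,\lambda)$ with $G(x_g)=\Cl=L(\lambda)/\lambda$. It lies where $G$ decreases. So does $x^*$, because $R'(x^*)=0$ implies $G'(x^*)<0$. Hence $C^*<\Cu$, and by Lemma~\ref{lem:unimodal}, $C^*-\Cl$ has the sign of $-R'(x_g)$. In view of Theorem~\ref{thm:main}, it suffices to find this sign. From now on $x=x_g$. Its defining equation can be written as
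\begin{equation}\label{eq:xg}
xG(x)=\frac{xL(\lambda)}{\lambda}=L(x)+(\lambda-x)L'(x).
\end{equation}

\emph{The case $c\ge3$.} Put
\[
\delta=\frac{\lambda-x}{x},\qquad I=\int_0^1(1-t)\frac{L''(x+t(\lambda-x))}{L''(x)}\,dt .
\]
Taylor's formula gives $G(x)=(\lambda-x)L''(x)I$. Eqs.~\eqref{eq:GR} and \eqref{eq:xg} become
\[
R'(x)=xL''(x)\big((1+\delta)I-1\big),\qquad 1+\delta\alpha=\delta\beta I .
\]
We must show that $(1+\delta)I<1$. Equivalently, we must show that $\phi(\delta)<0$ for the convex function $\phi(t)=(1+t)(1+t\alpha)-t\beta$.

Since $L'''>0$, we have $I\ge1/2$. By Lemma~\ref{lem:three}, $1+\delta\alpha\ge\delta\beta/2>\delta+\delta\alpha$, and so
\begin{equation}\label{eq:delta}
\delta<1 .
\end{equation}
Let $\delta_0=1/(1+\gamma)<1/2$. The same lemma gives $\phi(1)<0$ and
\[
\phi(\delta_0)/\delta_0=2+\gamma+(1+\delta_0)\alpha-\beta<0 .
\]
By convexity, this settles the case $\delta\ge\delta_0$.

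If $\delta<\delta_0$, then $\delta\gamma<1-\delta$. The convex function $1/L''$ lies above its tangent at $x$, so the ratio in the definition of $I$ is at most $1/(1-t\delta\gamma)$. The function $(1-t)/(1-t\delta\gamma)$ is concave in $t$, so its integral is at most its value at $t=1/2$. Hence $I\le1/(2-\delta\gamma)<1/(1+\delta)$.

\emph{The case $c=2$.} Here $L(x)=x^3/(4-x^2)$. Put $\theta=x/\lambda$ and $m=x^2/4=\rho^2\theta^2$. Eq.~\eqref{eq:xg} reads
\begin{equation}\label{eq:two}
(1+\theta)(1-m)=\theta(3-m)(1-\rho^2),
\end{equation}
or, after eliminating $\rho$,
\begin{equation}\label{eq:theta}
2\theta^2=(1-m)\theta+m(3-m).
\end{equation}
So $\theta=\big(1-m+\sqrt{1+22m-7m^2}\big)/4$. This is a concave function of $m\in[0,1]$ with zero derivative at $1$, and it increases from $1/2$ to $1$. By concavity $\theta/m$ decreases, so $2/\rho^2=(1-m)\theta/m+3-m$ decreases. Thus $m\mapsto\rho$ is an increasing bijection of $(0,1)$.

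By Eq.~\eqref{eq:GR}, $-R'(x)$ has the sign of $x(\lambda-x)L''(x)-L(\lambda)$, which is that of $2\theta^2(1-\theta)(3+m)(1-\rho^2)-(1-m)^3$. By Eq.~\eqref{eq:two}, this is the sign of
\[
2\theta(1+\theta)(1-\theta)(3+m)-(1-m)^2(3-m).
\]
Eq.~\eqref{eq:theta} gives $2\theta(1+\theta)=(3-m)(\theta+m)$ and $(1-m)^2=(1-\theta)(1+2\theta+m)$. The last display therefore equals
\[
(1-\theta)(3-m)\big[(1+m)(1+m+\theta)-2\big].
\]
The bracket increases strictly with $m$, from $-1/2$ to $4$. At its zero, $\theta=(1-2m-m^2)/(1+m)$, and Eq.~\eqref{eq:theta} turns into $(m-1)(2m^3+7m^2+8m-1)=0$. The zero is thus at $m=m_0$, where $\rho=\sqrt m/\theta=\rho_2$.
\end{proof}

\subsection{Price of Conservatism}
A provider that wants to rule out the none-make-AR equilibrium must charge less than $\Cl$. Its best revenue is then $R_g^*=\sup\{R(x):G(x)<\Cl\}$. Following \citet{SS17}, the price of conservatism is $PoC=R^*/R_g^*$.

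\begin{theorem}\label{thm:poc}
Let service times be exponential, $c\ge3$ and $\rho\in(0,1)$. Then $PoC>1$ and
\[
\frac{\Lambda}{25}\le PoC\le4\Lambda,\qquad\text{where }\Lambda=c(1-\rho)+\frac1{1-\rho}.
\]
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:rev} shows that $x^*<x_g$. So $R_g^*=R(x_g)=x_gL(\lambda)/\lambda<R^*$. By Eq.~\eqref{eq:delta},
\[
L(\lambda)/2<R_g^*<L(\lambda).
\]
At every $x$, the quantity $\alpha=s+c/s+ux/s$ lies between $s+c/s$ and $2(s+c/s)$. At $x=\lambda$ we have $s+c/s=\Lambda$. The convexity of $L$ gives $G\le L'(\lambda)$, so $R^*\le\lambda L'(\lambda)\le2\Lambda L(\lambda)$. This proves the upper bound.

For the lower bound, note that
\[
2J_2-J_1^2=y^2-z^2+(4u-2)y+2(1+u)z+3+2u+3u^2>0 .
\]
Indeed, $(4u-2)y\ge-4Py\ge-4u^2$, and $y^2-z^2>-1$ because $y<z$ implies $z<1$. Thus $\beta\ge\alpha^2/2$.

By continuity, there is an $x\in(0,\lambda)$ at which $\delta=(\lambda-x)/x$ satisfies $\delta\alpha=1/2$. Since $L'''>0$,
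\[
L(\lambda)\ge L(x)\big(1+\delta\alpha+\delta^2\beta/2\big)\ge\tfrac{25}{16}L(x),
\]
and therefore
\[
R(x)=2\alpha\big(L(\lambda)-\tfrac32L(x)\big)\ge\tfrac{2}{25}\alpha L(\lambda).
\]
Finally, $\lambda-x=x/(2\alpha)\le s/2$, so $c-\lambda\le s\le2(c-\lambda)$. It follows that $\alpha\ge s+c/s\ge\Lambda/2$, and $R^*\ge\Lambda L(\lambda)/25$.
\end{proof}

With one server, the price of conservatism equals one up to $\rho=2/3$ and increases afterwards \citep{SS18}. With many servers it is not monotone. By Theorem~\ref{thm:poc}, it is of order $c$ at low utilization and of order $\sqrt c$ at $\rho=1-1/\sqrt c$, and it is unbounded as $\rho\to1$.

\section{Conclusion and future work}\label{sec:con}
Low utilization guarantees a unique equilibrium of the reservation game with one server. We showed that with two or more servers, and exponential or deterministic service times, no utilization provides this guarantee for all costs. For exponential service times we also counted the equilibria and located the revenue maximizing fee. With three or more such servers, that fee always admits an equilibrium with no revenue.

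Several questions remain open. Outside the exponential case we have only lower bounds on the number of some-make-AR equilibria, and no results on revenue. For general service distributions, we do not know whether multiple equilibria occur at every utilization. It would also be interesting to study learning dynamics, and the hybrid preemption policy of \citet{CSS21}, with several servers.

\end{document}
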